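# Accelerated Stochastic Mirror Descent: A Short Proof via the Conjugate Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Wang and Gu (2018) bound the expected error of a three-sequence stochastic mirror descent method by $O(L/k^2+\sigma/\sqrt k)$. We derive their bound from one chain of four inequalities, with the same noise term and a smaller deterministic term. Once the origin is moved to the minimizer, the mirror step is handled by the definition of the conjugate function. The same coordinates shorten their continuous-time analysis. The printed statements need two corrections, both used tacitly in the original proofs, and we show by counterexample that neither can be omitted.

## 1 INTRODUCTION

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, let $f$ be convex and continuously differentiable, and let $x^*$ solve

$$\min_{x\in\mathcal X} f(x). \tag{1.1}$$

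Suppose that $\nabla f$ is $L$-Lipschitz and is observed with unbiased noise of variance at most $\sigma^2$. The optimal expected error after $k$ observations is then of order $L/k^2+\sigma/\sqrt k$, a rate first attained by Lan (2012).

Xu et al. (2018) approach this rate through a stochastic differential equation. Their Theorem 4.1 bounds the error along its trajectories. Of their three discretizations, only the last, ASMD3, is both explicit and optimal in each term of the rate. We take its guarantee, their Theorem 5.6, as the main theorem, and we also treat Theorem 4.1.

The usual proofs of such results have two parts: an estimate for $f$, and a three-point or regret inequality for the next mirror iterate. We use a single estimate. It bounds $f(x_{k+1})$ in terms of an *arbitrary* point $u\in\mathcal X$, which in the end appears only through $\langle \hat y_{k+1},u\rangle-h(u)$. Here $h$ is the distance generating function and $\hat y_{k+1}$ is the updated dual vector. Maximizing over $u$ gives $h^*(\hat y_{k+1})$. When $x^*$ is the origin, this is the dual part of the Lyapunov function.

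**Our Contributions:**

- We prove the bound of Theorem 5.6, constants included, without the three-point identity, a regret bound or a $p$-series estimate (Theorem 5.1). The same coordinates reduce the continuous-time bound to adding two differentials (Theorem 4.1).
- We identify two defects in the printed statements. One coefficient contains $\mu^2$ where the original proof uses $\mu$. In addition, the dual iterates are treated as if they always lay in $\nabla h(\mathcal X)$. Each defect alone makes Theorem 5.6 false, and the second also makes their Theorem 4.1 false (Section 6).

The literal statements therefore cannot be proved. We prove them in the form that the original arguments use, and for the standard projected mirror step we need no additional hypothesis. The saving over the proof of Xu et al. is large. The saving over the arguments of Tseng (2008) and Lan (2012) is smaller: we keep their Lyapunov function and remove the separate analysis of the mirror step.

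Section 2 discusses earlier proofs and Section 3 fixes the setting. Sections 4 and 5 treat continuous and discrete time and are independent of each other. Section 6 states the counterexamples, which are verified in Appendix A, and Section 7 concludes.

**Notation** Throughout, $\|\cdot\|$ is any norm and $\|\cdot\|_*$ is its dual. A dot denotes a time derivative. Our $L,\mu,M$ are the $L_f,\mu_h,M_{h,\mathcal X}$ of Xu et al.

## 2 RELATED WORK

The closest arguments are those of Nesterov (2005), Tseng (2008) and Lan (2012). We take from Nesterov and Tseng the comparison of the proximal point with a contracted copy of $\mathcal X$. We take from Lan the absorption of noise into spare curvature. Tseng and Lan apply the three-point lemma (Chen and Teboulle, 1993) at the next mirror iterate. Nesterov instead maintains the minimum of an accumulated model, as do Diakonikolas and Orecchia (2019). Our maximization over $u$ is a one-step form of that device, with no accumulated model.

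Other short proofs reduce acceleration to a guarantee for a simpler method. Allen-Zhu and Orecchia (2014) couple a gradient lemma with a mirror descent lemma. Joulani et al. (2020) combine iterate averaging with an optimistic regret bound. Gasnikov et al. (2026, Section 4.5) describe a recent reduction to gradient descent in moving coordinates, presented there for exact gradients in Euclidean space. Peña (2017) gives short proofs through the conjugate of $f$, whereas we use the conjugate of $h$.

Using $h^*$ as a potential is standard in dual averaging (Nesterov, 2009) and in continuous time (Mertikopoulos and Staudigl, 2016; Krichene and Bartlett, 2017). Juditsky et al. (2019) analyze lazy and greedy mirror steps together. Varying step sizes are known to be delicate when the divergence is unbounded (Orabona and Pál, 2018; Fang et al., 2020), and Cauvin and Mertikopoulos (2026) give an upper bound with a logarithmic factor for lazy mirror descent. Proposition 6.2 shows that a loss of this kind does occur for ASMD3.

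## 3 PRELIMINARIES

### 3.1 Bregman Divergence and the Conjugate

Let $h$ be continuously differentiable and strongly convex on $\mathcal X$. Define

$$D_h(u,v)=h(u)-h(v)-\langle\nabla h(v),u-v\rangle,\qquad M=\max_{u,v\in\mathcal X}D_h(u,v),$$

$$h^*(y)=\max_{u\in\mathcal X}\{\langle y,u\rangle-h(u)\}.$$

The maximizer is unique and equals $\nabla h^*(y)$. In particular, $\nabla h^*(\nabla h(v))=v$ for $v\in\mathcal X$. The reverse identity $\nabla h(\nabla h^*(y))=y$ fails for large $y$, because $\nabla h(\mathcal X)$ is bounded.

### 3.2 Assumptions and Propositions

All three assumptions below are made by Xu et al. The third is their condition (3.2).

**Assumption 3.1.** $\|\nabla f(u)-\nabla f(v)\|_*\le L\|u-v\|$ on $\mathcal X$. Consequently $f(u)\le f(v)+\langle\nabla f(v),u-v\rangle+\frac L2\|u-v\|^2$.

**Assumption 3.2.** $D_h(u,v)\ge\frac\mu2\|u-v\|^2$ on $\mathcal X$, where $\mu>0$.

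**Assumption 3.3.** $D_h(u,v)\le\frac12\|u-v\|^2$ on $\mathcal X$.

**Proposition 3.4.** *If $v=\nabla h^*(y)$, then for every $u\in\mathcal X$,*

$$D_h(u,v)\le h^*(y)-\langle y,u\rangle+h(u), \tag{3.1}$$

*with equality when $y=\nabla h(v)$.*

*Proof.* The right side minus the left side is $\langle\nabla h(v)-y,u-v\rangle$. This is nonnegative because $v$ minimizes $h-\langle y,\cdot\rangle$ on $\mathcal X$. □

Put $F(y)=h^*(y)-\langle y,x^*\rangle+h(x^*)$, which equals $D_{h^*}(y,\nabla h(x^*))$. Taking $u=x^*$ in Proposition 3.4 gives

$$0\le F(\nabla h(v))=D_h(x^*,v)\le\min\{M,F(y)\}. \tag{3.2}$$

In the proofs of Theorems 4.1 and 5.1 we translate the primal space and subtract constants from $f$ and $h$, so that

$$x^*=0,\qquad f(0)=h(0)=0,\qquad\text{and hence}\qquad F=h^*. \tag{3.3}$$

This shifts the primal iterates. It leaves the dual iterates, the divergences and the function value gaps unchanged.

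## 4 THE CONTINUOUS-TIME DYNAMICS

### 4.1 The Dynamics

Let $A_t=e^{\beta_t}$ and $s_t$ be positive, nondecreasing and continuously differentiable. Starting from $X_0\in\mathcal X$ and $Y_0\in\mathbb R^d$, the dynamics of Xu et al. are

$$dX_t=\frac{\dot A_t}{A_t}(V_t-X_t)\,dt,\qquad dY_t=-\frac{\dot A_t}{s_t}\big(\nabla f(X_t)\,dt+\sqrt\delta\,\sigma_t\,dB_t\big). \tag{4.1}$$

Here $V_t=\nabla h^*(Y_t)$, $\sigma_t=\sigma(X_t,t)$ is a matrix, $\delta>0$, and $B_t$ is a standard Brownian motion. Since $A_tX_t=A_0X_0+\int_0^tV_r\,dA_r$, the point $X_t$ stays in $\mathcal X$.

### 4.2 Convergence Rate

**Theorem 4.1.** *Suppose that Assumption 3.2 holds and that $h^*$ is $C^2$. If a solution of (4.1) satisfies $\mathbb E F(Y_r)\le M$ for $r\le t$, then*

$$\mathbb E[f(X_t)-f(x^*)]\le\frac1{A_t}\left(\mathcal E_0+(s_t-s_0)M+\mathbb E\int_0^t\frac{\delta\dot A_r^2}{2s_r}\operatorname{tr}\big(\sigma_r^\top\nabla^2h^*(Y_r)\sigma_r\big)\,dr\right), \tag{4.2}$$

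*where $\mathcal E_0=A_0(f(X_0)-f(x^*))+s_0F(Y_0)$.*

**Remark 4.2.** This is inequality (4.9) of Xu et al. Their proof also uses $\dot s_t\ge0$, Itô's formula for $h^*$, and the bound $F(Y_r)\le M$. They attribute that bound to compactness, but Proposition 6.2 shows that it has to be assumed. The proof below is their calculation in the coordinates (3.3).

*Proof of Theorem 4.1.* Convexity gives $f(X_t)-\langle\nabla f(X_t),X_t\rangle\le f(0)=0$. Write $R_t\ge0$ for the integrand in (4.2). The chain rule and Itô's formula yield

$$d\big(A_tf(X_t)\big)=\dot A_t\big[f(X_t)+\langle\nabla f(X_t),V_t-X_t\rangle\big]dt\le\dot A_t\langle\nabla f(X_t),V_t\rangle\,dt,$$

$$d\big(s_th^*(Y_t)\big)=-\dot A_t\langle\nabla f(X_t),V_t\rangle\,dt+\big(\dot s_th^*(Y_t)+R_t\big)dt+dN_t,$$

where $N$ is a local martingale with $N_0=0$. Add the two lines and integrate:

$$0\le A_tf(X_t)\le\mathcal E_0+\int_0^t\big(\dot s_rh^*(Y_r)+R_r\big)dr+N_t.$$

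Take expectations along a localizing sequence for $N$. Fatou's lemma and $\mathbb Eh^*(Y_r)\le M$ give (4.2). □

## 5 THE DISCRETE-TIME ALGORITHM

### 5.1 The Algorithm

Fix the parameters

$$A_k=\frac{\mu^2k(k+1)}{4L},\quad a_k=A_{k+1}-A_k,\quad s_k=1+\frac\sigma L(k+1)^{3/2},\quad \lambda_k=\frac{\mu s_kA_{k+1}}{a_k^2}. \tag{5.1}$$

The formula gives $A_0=0$, but any $A_0\in[0,A_1)$ may be used instead.

**Algorithm 1 (ASMD3).** Given $x_0\in\mathcal X$ and $\hat y_0\in\mathbb R^d$, repeat for $k=0,1,\dots$:

1. Set $v_k=\nabla h^*(\hat y_k)$. Set $y_k=\nabla h(v_k)$ in the *greedy* version and $y_k=\hat y_k$ in the *lazy* version.
2. Set $z_{k+1}=(A_kx_k+a_kv_k)/A_{k+1}$ and draw a stochastic gradient $g_k$ at $z_{k+1}$.
3. Set $\hat y_{k+1}=y_k-(a_k/s_k)\,g_k$.
4. Choose $x_{k+1}\in\operatorname{argmin}_{x\in\mathcal X}\{\langle g_k,x\rangle+\lambda_kD_h(z_{k+1},x)\}$.

In both versions $v_k=\nabla h^*(y_k)$. Conditionally on the past, the error $\Delta_k=g_k-\nabla f(z_{k+1})$ has mean zero and satisfies $\mathbb E\|\Delta_k\|_*^2\le\sigma^2$.

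### 5.2 Convergence Rate

**Theorem 5.1.** *Under Assumptions 3.1–3.3, the greedy version satisfies, for every $n\ge1$,*

$$\mathbb E[f(x_n)-f(x^*)]\le\frac{4L\big(A_0(f(x_0)-f(x^*))+M\big)}{\mu^2n(n+1)}+\frac{\sigma(\mu^2+12M)\sqrt{n+1}}{3\mu^2n}. \tag{5.2}$$

*The lazy version satisfies the same bound provided that $\mathbb EF(y_k)\le M$ for $0\le k\le n$.*

**Remark 5.2.** The bound in Theorem 5.6 of Xu et al. is (5.2) with the nonnegative term $s_0D_h(x^*,v_0)$ added to $M$ in the first numerator. Hence (5.2) implies it.

**Remark 5.3.** Xu et al. print the lazy version, but their step (A.7) uses $y_k=\nabla h(v_k)$. When this identity holds, the two versions coincide. They also print the weight $L_f/M_k=\mu\lambda_k$ in Step 4, while their proof uses minimality for the weight $\lambda_k$. The two weights agree when $\mu=1$.

*Proof of Theorem 5.1.* Adopt (3.3). Fix $k<n$, omit the index $k$, and write $+$ for the index $k+1$. Put

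$$z=z_{k+1},\qquad \ell(u)=f(z)+\langle g,u-z\rangle,\qquad r=\frac{a^2\|\Delta\|_*^2}{2\mu^2(s-1)},$$

with $r=0$ if $\sigma=0$.

Since $a\le\mu^2(k+1)/(2L)$, we have $L\le\mu^2A_+/a^2$. Young's inequality and Assumption 3.2 therefore give

$$\|\Delta\|_*\|x_+-z\|+\frac L2\|x_+-z\|^2\le\frac r{A_+}+\frac{s\mu^2A_+}{2a^2}\|x_+-z\|^2\le\frac r{A_+}+\lambda D_h(z,x_+). \tag{5.3}$$

For any $u\in\mathcal X$, the point $w=(Ax+au)/A_+$ lies in $\mathcal X$, and $w-z=a(u-v)/A_+$. Assumptions 3.3 and 3.2 give $A_+\lambda D_h(z,w)\le\frac{\mu s}2\|u-v\|^2\le sD_h(u,v)$. Hence

$$\begin{aligned}
A_+f(x_+)-r
&\le A_+\big[\ell(x_+)+\lambda D_h(z,x_+)\big]&&\text{(smoothness and (5.3))}\\
&\le A_+\big[\ell(w)+\lambda D_h(z,w)\big]&&\text{(Step 4)}\\
&\le A\ell(x)+a\ell(u)+sD_h(u,v)&&\text{($\ell$ is affine)}\\
&\le A\ell(x)+a\ell(0)+sh^*(y)-s\big[\langle\hat y_+,u\rangle-h(u)\big]&&\text{((3.1) and Step 3).}
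\end{aligned}$$

The maximum over $u$ of the last bracket is $h^*(\hat y_+)$, which is at least $h^*(y_+)$ by (3.2). Given the past, the mean of $\ell$ is the tangent to $f$ at $z$. Thus $\mathbb E\ell(x)\le\mathbb Ef(x)$ and $\mathbb E\ell(0)\le0$, and

$$\mathbb E\big[A_+f(x_+)+sh^*(y_+)\big]\le\mathbb E\big[Af(x)+sh^*(y)\big]+\mathbb Er. \tag{5.4}$$

By (5.1) and the mean value theorem,

$$\mathbb Er\le\frac{\mu^2\sigma\sqrt{k+1}}{8L}\le\frac{\mu^2}{12}(s_+-s).$$

Also $\mathbb Eh^*(y_j)\le M$ for $j\le n$, by (3.2) in the greedy version and by hypothesis in the lazy one. So $\mathcal E_k=\mathbb E[A_kf(x_k)+s_kh^*(y_k)]$ grows by at most $(s_+-s)(M+\mu^2/12)$ in each step. Since $h^*\ge0$, $\mathcal E_0\le A_0f(x_0)+s_0M$ and $s_0\ge1$,

$$A_n\,\mathbb Ef(x_n)\le\mathcal E_n\le A_0f(x_0)+M+(s_n-1)\Big(M+\frac{\mu^2}{12}\Big).$$

Dividing by $A_n$ gives (5.2). □

**Remark 5.4.** Without its extra hypothesis, the lazy version loses at most a logarithm. Inequality (5.4) does not use that hypothesis. Dividing it by $s_k$, and using $f\ge0$ and $s_{k+1}\ge s_k$, gives $\mathcal E_{k+1}/s_{k+1}\le\mathcal E_k/s_k+\mu^2/(8(k+1))$. Therefore

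$$\mathbb E[f(x_n)-f(x^*)]\le\frac{s_n}{A_n}\Big(\frac{\mathcal E_0}{s_0}+\frac{\mu^2}8(1+\log n)\Big).$$

If $\sigma=0$, then (5.4) gives the bound $\mathcal E_0/A_n$ directly.

## 6 COUNTEREXAMPLES

The following examples show that both corrections are needed. They play no part in the proofs above. In each of them $\mathcal X=[-1,1]$ and the initial primal and dual points are $0$. In discrete time we take $A_0=0$, as in the statement of Theorem 5.6 of Xu et al.

**Proposition 6.1.** *Replace $\lambda_k$ in Step 4 by the printed weight $\mu\lambda_k$. There is a noiseless instance satisfying Assumptions 3.1–3.3 on which both versions have $f(x_k)-f(x^*)\ge49/128$ for all $k\ge1$.*

**Proposition 6.2.** *There is a constant $c>0$ such that, for every large $n$, some instance with $L=\mu=\sigma=1$ and $M=2$ satisfies Assumptions 3.1–3.3 and gives*

$$\mathbb E[f(x_n)-f(x^*)]\ge c\sqrt{(\log n)/n}$$

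*for the lazy version. The same lower bound holds at time $n$ for an instance of (4.1) on which the right side of (4.2) is $O(n^{-1/2})$.*

On the discrete instances of Proposition 6.2, the bound printed by Xu et al. is $O(n^{-1/2})$ with an absolute constant. It therefore fails for large $n$.

## 7 CONCLUSIONS

With the minimizer at the origin, the Lyapunov function of accelerated stochastic mirror descent is $Af(x)+sh^*(y)$. In continuous time it is controlled by adding two differentials. In discrete time it is controlled by one chain of inequalities and the definition of $h^*$. This yields the bounds of Xu et al. once the proximal weight and the treatment of the dual iterates are corrected.

## References

Allen-Zhu, Z. and Orecchia, L. (2014). Linear coupling: An ultimate unification of gradient and mirror descent. arXiv:1407.1537.

Cauvin, P.-L. and Mertikopoulos, P. (2026). Bregman meets Lévy: Stochastic mirror descent with heavy-tailed noise in continuous and discrete time. arXiv:2606.03769.

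Chen, G. and Teboulle, M. (1993). Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization* **3** 538–543.

Diakonikolas, J. and Orecchia, L. (2019). The approximate duality gap technique: A unified theory of first-order methods. *SIAM Journal on Optimization* **29** 660–689.

Fang, H., Harvey, N. J. A., Portella, V. S. and Friedlander, M. P. (2020). Online mirror descent and dual averaging: Keeping pace in the dynamic case. arXiv:2006.02585.

Gasnikov, A. V. et al. (2026). How to look inside the black box: A survey of Yu. E. Nesterov's contributions. arXiv:2611.07114.

Joulani, P., Raj, A., György, A. and Szepesvári, C. (2020). A simpler approach to accelerated optimization: Iterative averaging meets optimism. *ICML*, PMLR **119** 4984–4993.

Juditsky, A., Kwon, J. and Moulines, É. (2019). Unifying mirror descent and dual averaging. arXiv:1910.13742.

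Krichene, W. and Bartlett, P. L. (2017). Acceleration and averaging in stochastic mirror descent dynamics. arXiv:1707.06219.

Lan, G. (2012). An optimal method for stochastic composite optimization. *Mathematical Programming* **133** 365–397.

Mertikopoulos, P. and Staudigl, M. (2016). On the convergence of gradient-like flows with noisy gradient input. arXiv:1611.06730.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming* **103** 127–152.

Nesterov, Y. (2009). Primal-dual subgradient methods for convex problems. *Mathematical Programming* **120** 221–259.

Orabona, F. and Pál, D. (2018). Scale-free online learning. *Theoretical Computer Science* **716** 50–69.

Peña, J. (2017). Convergence of first-order methods via the convex conjugate. arXiv:1707.09084.

Tseng, P. (2008). On accelerated proximal gradient methods for convex-concave optimization. Manuscript, University of Washington.

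Xu, P., Wang, T. and Gu, Q. (2018). Accelerated stochastic mirror descent: From continuous-time dynamics to discrete-time algorithms. *AISTATS*, PMLR **84**.

## A Proofs for the Counterexamples

Here $\Pi$ denotes projection onto $[-1,1]$, and the normalization (3.3) is not used.

### A.1 Proof of Proposition 6.1

Take $\mu=1/100$, $h(x)=\mu x^2/2$, $f(x)=(x-1/8)^2/2$, $L=1$ and $\sigma=0$. The printed weight equals $(k+2)/(k+1)$, so

$$z_{k+1}=\frac{kx_k+2v_k}{k+2},\qquad x_{k+1}=\Pi\big(z_{k+1}-\gamma_k(z_{k+1}-\tfrac18)\big),\qquad\gamma_k=\frac{k+1}{\mu(k+2)}\ge50.$$

Thus $|x_{k+1}|=1$ whenever $|z_{k+1}-1/8|\ge1/8$. This holds for $k=0$, because $z_1=0$.

Suppose that $|x_k|=1$. If $k\ge4$, then $|z_{k+1}|\ge(k-2)/(k+2)\ge1/3$. If $1\le k\le3$, then $|g_j|\le9/8$ gives $|v_k|\le9A_k/(8\mu)<1/12$ in either version, so $|z_{k+1}|\ge1/3-1/12=1/4$. In both cases $|x_{k+1}|=1$.

By induction $|x_k|=1$ for all $k\ge1$, so the gap is at least $(7/8)^2/2=49/128$. □

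### A.2 Proof of Proposition 6.2

Let $\varepsilon=\sqrt{\log(1+n)/n}\le1$ and $f(x)=\varepsilon x$, so that $f(x)-f(x^*)=\varepsilon(x+1)$. Let $p>0$ be the probability that a standard normal variable exceeds $4$. Since $\log(1+t)/t$ is decreasing,

$$\varepsilon\sqrt t\le\sqrt{\log(1+t)}\qquad(0\le t\le n). \tag{A.1}$$

*Discrete time.* Take $h(x)=x^2/2$ and $g_k=\varepsilon+\xi_k$, where the $\xi_k$ are independent standard normal variables. Then

$$y_k=-\sum_{j<k}\frac{a_j}{s_j}g_j,\qquad \frac1{4\sqrt{j+1}}\le\frac{a_j}{s_j}\le\frac1{2\sqrt{j+1}}.$$

For $1\le k\le n$, the variable $y_k$ is Gaussian with mean at least $-\varepsilon\sqrt k$ and variance at least $\log(1+k)/16$. By (A.1), $\mathbb P(y_k\ge0)\ge p$. Since $v_k=\Pi(y_k)$, we obtain $\mathbb E[v_k+1]\ge p$, and this also holds for $k=0$.

Step 4 gives $x_{k+1}\ge z_{k+1}-|g_k|/\lambda_k$. For $k<n$ we have $\mathbb E|g_k|\le2$ and $A_{k+1}/\lambda_k=a_k^2/s_k\le\sqrt n/4$. Hence

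$$A_{k+1}\mathbb E[x_{k+1}+1]\ge A_k\mathbb E[x_k+1]+pa_k-\sqrt n/2.$$

Summing and using $A_n\ge n^2/4$ gives $\mathbb E[f(x_n)-f(x^*)]\ge\varepsilon(p-2/\sqrt n)$, which proves the first claim.

*Continuous time.* Take $A_t=(1+t)^2$, $s_t=(1+t)^{3/2}$ and $\delta=\sigma_t=1$. Choose $h$ with $h'=\arcsin$. Then $\mu=1$, $M<\infty$, and $h^*$ is $C^2$ with $0\le(h^*)''\le1$. (The argument also applies to $h(x)=x^2/2$, for which $(h^*)''$ exists away from $\pm1$.) The right side of (4.2) is $O(n^{-1/2})$ at $t=n$. This remains so with $s_t$ in place of $s_0$ in $\mathcal E_0$, as printed by Xu et al.

Now $dY_t=-2(1+t)^{-1/2}(\varepsilon\,dt+dB_t)$. So $Y_t$ is Gaussian with mean at least $-4\varepsilon\sqrt t$ and variance $4\log(1+t)$. By (A.1), $\mathbb E[V_t+1]\ge\mathbb P(Y_t\ge0)\ge p$ for $t\le n$. Since

$$A_n(X_n+1)=A_0+\int_0^n(V_t+1)\,dA_t,$$

we conclude that $\mathbb E[f(X_n)-f(x^*)]\ge p\varepsilon$. □
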